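# Reaching the Boolean Hypercube: Nearly Tight Distortion Bounds for Latent-Weight Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization (SAM) is usually applied to binary networks through real latent weights. Tran (2026) showed that, under the sign map, a latent ball can be a very poor proxy for a Hamming ball. We ask how far this obstruction extends when the sign map is replaced by an arbitrary decoder from $\mathbb R^N$, for any finite $N$, to $\{-1,+1\}^n$. A decoder has distortion $D$ if the image of every latent ball of some fixed radius lies between the Hamming balls of radii $k$ and $Dk$ around the image of its center. Coordinatewise decoders need $D\ge n/k$. We prove that for Euclidean balls the least possible distortion is $(\log(n/k))^{1/2+o(1)}$ as $n/k\to\infty$. If the inner Hamming ball is required only along an invariant set of latent points, the answer is exactly $\Theta(\sqrt{\log(n/k)})$. For $\ell_1$-balls, constant distortion is possible everywhere. Our decoders use polynomially many latent coordinates. The results concern the min-max objective, and we do not claim that the decoders are efficient to evaluate or train.

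## 1 Introduction

SAM [2] minimizes the worst loss in a ball around the current weights. For binary weights the natural ball is the Hamming ball, which is the basis of Tran's Hamming-SAM [1]. The older approach keeps real latent weights, binarizes them with the sign map, and perturbs them in a norm ball.

The case made in [1] against this approach rests on two propositions. A latent perturbation may flip no bit at all, and an arbitrarily small one may flip every bit. Both propositions concern the sign map. They leave open whether the failure belongs to that map or to continuous geometry itself. Could a different parametrization, perhaps with many more coordinates, give ordinary SAM essentially the Hamming-SAM objective?

For Euclidean perturbations the answer is no, but the unavoidable loss is exponentially smaller than that of the sign map.

**Contributions.**

1. We extend the obstruction of [1] to every decoder and every latent dimension. Euclidean distortion is always $\Omega(\sqrt{\log(n/k)})$ (Theorem 4.1).
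2. We show that the exponent $1/2$ cannot be improved. For every $\varepsilon>0$ we construct a decoder with distortion $O_\varepsilon((\log(n/k))^{1/2+\varepsilon})$ at every point of a Euclidean space of polynomial dimension (Theorem 4.2(i)). This is the main result.
3. We match the lower bound up to a constant when the inner ball is required only along an invariant set (Theorem 4.2(ii)).
4. We show that the obstruction disappears for $\ell_1$-balls, while it persists for each fixed $1<p<\infty$ (Theorems 4.1 and 4.2(iii)).

## 2 Related Work

**SAM for discrete weights.** Liu, Cai and Zhuang [3] observed that quantization can erase the SAM perturbation. Tran [1] formalized the two failures of the sign map and gave generalization bounds in terms of the worst loss in a Hamming ball. We know of no earlier Euclidean decoder that improves on the trivial distortion $n/k$ by more than a constant factor.

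**Nonlinear quotients.** Our definition is a single-scale version of a Lipschitz quotient map. Bates, Johnson, Lindenstrauss, Preiss and Schechtman [4] proved that a Banach space that is a uniform quotient of Hilbert space is isomorphic to a Hilbert space. Zhang [8] introduced coarse quotients, and Baudier and Zhang [9] studied quantitative quotients of subsets. Mendel and Naor [7] proved that Markov convexity [6] passes to Lipschitz quotients, by lifting Markov chains. Our lower bound is a direct application of their method.

In the positive direction, Johnson, Lindenstrauss, Preiss and Schechtman [5] used metric trees to build Lipschitz quotient maps from separable spaces containing $\ell_1$ onto all separable Banach spaces. Their domains are infinite-dimensional. Our $\ell_1$ decoder is a finite-dimensional analogue with a discrete target, and it also passes through a tree.

**Embeddings and data structures.** The $n$-cube needs distortion $\sqrt n$ to embed in Hilbert space [10], whereas a tree of depth $h$ needs only $O(\sqrt{\log h})$, by Bourgain's embedding [11]. We use that embedding as a component. It provides control only on the embedded tree, and our main task is to obtain control at every point of the space. The hierarchy of buffers that does this borrows the idea of background rebuilding from dynamic data structures [14].

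## 3 The Distortion of a Latent Parametrization

Throughout, $k\ge1$, $n\ge 2k$ and $T=\lceil n/k\rceil$. We write $d_H$ for Hamming distance, $\mathcal B_k(w)$ for the Hamming ball, and $B_p(x,\rho)$ for the closed $\ell_p$-ball. A *decoder* is any map $\pi:\mathbb R^N\to\{-1,+1\}^n$.

### 3.1 Comparing the Two Objectives

**Definition 3.1 (Distortion).** A decoder has $\ell_p$-distortion $D\ge1$ if, for some $\rho>0$,
$$
\mathcal B_k(\pi(x))\ \subseteq\ \pi(B_p(x,\rho))\ \subseteq\ \mathcal B_{Dk}(\pi(x))\qquad\text{for all }x\in\mathbb R^N. \tag{1}
$$
It has distortion $D$ *along* a nonempty set $\Omega\subseteq\mathbb R^N$ if the right inclusion holds for all $x\in\mathbb R^N$, and $\mathcal B_k(\pi(x))\subseteq\pi(B_p(x,\rho)\cap\Omega)$ for all $x\in\Omega$.

Let $D_p(n,k)$ be the infimum of the distortion over all $N$ and $\pi$. Let $D_p^\circ(n,k)\le D_p(n,k)$ be the infimum when $\Omega$ may also be chosen.

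The two inclusions rule out the two failures identified in [1]. Write $\mathcal L_{\rm adv}(w;k)=\max_{w'\in\mathcal B_k(w)}\hat{\mathcal L}(w')$ for the Hamming-SAM objective. Testing on indicator losses shows that (1) is equivalent to
$$
\mathcal L_{\rm adv}(\pi(x);k)\ \le\ \max_{\|\epsilon\|_p\le\rho}\hat{\mathcal L}(\pi(x+\epsilon))\ \le\ \mathcal L_{\rm adv}(\pi(x);Dk)
$$
for every $x$ and every loss $\hat{\mathcal L}$. Thus the latent objective certifies everything that radius-$k$ Hamming-SAM certifies, and it is no more pessimistic than radius-$Dk$ Hamming-SAM.

Subdividing a segment and applying the right inclusion gives
$$
d_H(\pi(x),\pi(x'))\le Dk\,\bigl(\|x-x'\|_p/\rho+1\bigr). \tag{2}
$$

### 3.2 Two Natural Designs That Fail

**Proposition 3.2 (Polynomial Barriers).** Let $\pi$ have distortion $D$ along some set, with radius $\rho$.

1. If $N=n$ and $\pi(x)=(\pi_1(x_1),\dots,\pi_n(x_n))$, then $D\ge n/k$.
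2. Suppose $p=2$ and there are representatives $x_w\in\pi^{-1}(w)$ with $\|x_w-x_{w'}\|_2\le\rho$ whenever $d_H(w,w')\le k$. Then $D\ge\frac13\sqrt{n/k}$.

The proof is in Appendix A. A good decoder must therefore mix coordinates, and it cannot be built around an embedded copy of the cube.

## 4 Theoretical Analysis

### 4.1 A Lower Bound for Every Decoder

**Theorem 4.1 (Unavoidable Distortion).** For each $1<p<\infty$ there is $c_p>0$ such that
$$
D_p(n,k)\ \ge\ D_p^\circ(n,k)\ \ge\ c_p\,(\log(n/k))^{1/\max\{p,2\}}.
$$

The proof, in Appendix A, lifts a random walk from the cube to latent space. The walk branches at each of about $\log(n/k)$ scales, and uniform convexity charges for every scale.

### 4.2 Nearly Matching Decoders

**Theorem 4.2 (Low-Distortion Decoders).**

- **(i)** For every $\varepsilon>0$ there is a decoder with $\ell_2$-distortion $O_\varepsilon((\log T)^{1/2+\varepsilon})$ and $N=O_\varepsilon(nT^2\log T)$.
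- **(ii)** There is a decoder with $\ell_2$-distortion $O(\sqrt{\log T})$ along a set, and $N=O(nT^2\log T)$.
- **(iii)** There is a decoder with $\ell_1$-distortion $O(1)$ and $N=O(nT\log T)$.

**Corollary 4.3 (The Optimal Exponent).** For each fixed $1<p\le2$,
$$
D_p^\circ(n,k)=\Theta_p\bigl(\sqrt{\log(n/k)}\bigr),\qquad D_p(n,k)=(\log(n/k))^{1/2+o(1)}\quad\text{as }n/k\to\infty.
$$

Both are proved in Appendix D. The $\ell_1$ decoder reads its input as a list of instructions for walking in a tree, and a clock ensures that an unused instruction is always available. For the Euclidean decoders, we simulate such a list inside Euclidean space using the following object.

### 4.3 Leaky Integrators

Let $Y\neq\{0\}$ be a finite-dimensional normed space with unit ball $B_Y$.

**Definition 4.4 (Integrator).** An *integrator* with memory $s\in\mathbb N$, error $\eta$ and slope $L$ consists of an $L$-Lipschitz map $f:\ell_2^M\to Y$ and a nonempty closed set $\Omega\subseteq\ell_2^M$ of *ready* points with the following property. For every $x\in\Omega$ and every input $v\in B_Y$, there is $x'\in\Omega$ with
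$$
\|x'-x\|_2\le1,\qquad \|f(x')-e^{-1/s}f(x)-v\|\le\eta. \tag{3}
$$
Its *gap* is $\sup_x\operatorname{dist}(x,\Omega)$. It is *small* if $\sup\|f\|=O(s)$ and $M=O(s\dim Y)$.

**Theorem 4.5 (Integrators with Bounded Gap).** Fix $\varepsilon>0$ and $0<\eta\le1/2$. For every $Y$ and $S\ge2$, there is a small integrator with memory between $S$ and $O(S)$, error $\eta$, gap $O(1)$ and slope $O((\log S)^{1/2+\varepsilon})$. The constants depend only on $\varepsilon$ and $\eta$.

The proof is in Appendix C. Bourgain's embedding gives slope $O(\sqrt{\log s})$, but with a gap of order $s$. We reduce the gap in two steps.

First, a dilated integrator of memory $K$ can follow the inputs roughly while two embedded trees correct its output. This gives an integrator whose gap is only $O(1/K)$ times its memory.

Second, we add together integrators of geometrically increasing memory. Each is damped according to how far the next one is from being ready. Moving the next one toward readiness lifts the damping and cancels the leak, which makes room for new input. Only two levels move at a time, and $m$ levels cost a factor $\sqrt m$ in slope.

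Informally, the best slope $F(S)$ with bounded gap then satisfies
$$
F(S)\lesssim\bigl(F(K)+\sqrt{\log S}\bigr)\sqrt{\log S/\log K},
$$
and a bounded number of iterations brings the exponent arbitrarily close to $1/2$.

## 5 Conclusion

The mismatch between Euclidean and Hamming neighborhoods survives every change of parametrization, but its size drops from $n/k$ to $(\log(n/k))^{1/2+o(1)}$. With $\ell_1$ perturbations it drops to a constant. A stronger case against latent-weight SAM must therefore use something beyond the geometry of the objective, such as the latent dimension or the cost of finding the perturbation.

# Appendix

## A Proofs of the Lower Bounds

Rescale so that $\rho=1$. Let $h=\lfloor n/k\rfloor\ge n/(2k)$, and fix $h$ disjoint blocks of $k$ coordinates.

**Proof of Proposition 3.2.** (1) The left inclusion forces each $\pi_i$ to be nonconstant. Since $\mathbb R$ is connected, there are arbitrarily close $a_i,b_i$ with $\pi_i(a_i)\ne\pi_i(b_i)$. The vectors $a,b$ can thus be chosen within distance $1$, and they decode to antipodal vertices. Hence $Dk\ge n$.

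(2) Enflo's inequality [10] states that a map from the $h$-cube into Hilbert space, with all edges of length at most $1$, sends some antipodal pair to points at distance at most $\sqrt h$. Apply it to the representatives of the vertices obtained from a fixed vertex by flipping whole blocks. By (2), $hk\le Dk(\sqrt h+1)$, so $D\ge\sqrt h/2\ge\frac13\sqrt{n/k}$. ∎

**Proof of Theorem 4.1.** Let $q=\max\{p,2\}$. We use the Markov $q$-convexity of $\ell_p$ ([6], and [7, Proposition 2.1]). Let $X_t\in\ell_p$, $t\in\mathbb Z$, be a function of the state of a Markov chain at time $t$. Let $X_t^{(m)}$ be its value for a copy of the chain that agrees up to time $t-m$ and then evolves independently. Then, for a constant $\Pi_p$,
$$
\sum_{j\ge0}\sum_{t}2^{-jq}\,\mathbb E\|X_t-X_t^{(2^j)}\|_p^q\ \le\ \Pi_p^q\sum_t\mathbb E\|X_t-X_{t-1}\|_p^q. \tag{4}
$$

Suppose $\pi$ has distortion $D$ along $\Omega$. Fix $X_0\in\Omega$, and let $\xi_1,\dots,\xi_h$ be independent fair bits. Choose $X_t\in\Omega$ as a function of $(\xi_1,\dots,\xi_t)$ so that $\|X_t-X_{t-1}\|_p\le1$, and so that $\pi(X_t)$ is $\pi(X_{t-1})$ with block $t$ flipped exactly when $\xi_t=1$. Freeze the chain before time $0$ and after time $h$. The right side of (4) is at most $\Pi_p^qh$.

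For $m\le t\le h$, the expected Hamming distance between $\pi(X_t)$ and $\pi(X_t^{(m)})$ is $mk/2$. If also $m\ge4D$, then (2) gives
$$
\mathbb E\|X_t-X_t^{(m)}\|_p\ge \frac m{2D}-1\ge\frac m{4D}.
$$
By Jensen's inequality, each $j$ with $4D\le2^j\le h/2$ contributes at least $(h/2)(4D)^{-q}$ to the left side of (4). There are at least $\log_2(h/(16D))$ such $j$. Therefore $\log_2(h/(16D))\le2(4\Pi_pD)^q$. Since $D\ge1$, this gives $\log(n/k)=O_p(D^q)$. ∎

## B Two Geometric Tools

A set is *$r$-dense* if every point of the ambient space is within distance $r$ of one of its points. We use the standard fact that $RB_Y$ contains a $\delta$-net of size at most $(1+2R/\delta)^{\dim Y}$.

**Lemma B.1 (Labelled Centers).** Fix any norm on $\mathbb R^d$ and a set $U$ of at most $2^d$ labels. There are disjoint $1$-dense sets $C_u$, $u\in U$, such that distinct points of their union are at distance at least $1/5$.

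**Proof.** Let $Z$ be a maximal set with pairwise distances at least $1$. It is $1$-dense. A maximal $1/5$-separated subset of the ball of radius $2/5$ has at least $2^d$ points, by volume. Choose distinct points $o_u$ from it and put $C_u=Z+o_u$. ∎

We call the points of $C_u$ *centers with label $u$*.

**Lemma B.2 (Reading Sums from a Tree).** Let $\Gamma\subset bB_Y$ be finite and let $h\ge2$. For some $d=O(h\log(2|\Gamma|))$, there are a map $E$ from words of length at most $h$ over $\Gamma$ into $\ell_2^d$, and an $O(b\sqrt{\log h})$-Lipschitz map $\phi:\ell_2^d\to Y$, such that:

- $E$ sends the empty word to $0$;
- appending a letter moves $E$ by at most $1$;
- $\phi(E(u))$ is the sum of the letters of $u$.

**Proof.** Bourgain's embedding sends $u$ to $\sum_v\sqrt{|u|-|v|+1}\,\mathbf e_v$, where $v$ ranges over the nonempty prefixes of $u$ and the $\mathbf e_v$ are orthonormal. An edge has squared length at most $1+\sum_{j\le h}1/(4j)=O(\log h)$. Two words at distances $a,a'$ from their last common ancestor have squared distance at least $(a^2+a'^2)/2\ge(a+a')^2/4$.

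Apply the Johnson–Lindenstrauss lemma [12], then translate and rescale. This gives $E$, whose inverse is $O(\sqrt{\log h})$-Lipschitz into the tree of words.

Regard the edges as unit segments. This metric tree is hyperconvex [13], so a Lipschitz map into it from a subset of any metric space extends with the same constant. Extend $E^{-1}$ to $\ell_2^d$. Then compose with the $b$-Lipschitz map that sends a word to its sum and is linear on edges. ∎

## C Construction of Integrators

All integrators in this appendix, in hypotheses and conclusions, are small. We assume $0<\eta\le1/2$ and take all slope bounds to be at least $1$. Implied constants may depend on $\eta$ and on the implied constants in the hypotheses, but not on $Y$ or any other parameter.

Three simplifications will be used when verifying (3).

- Steps of length $O(1)$ suffice, because rescaling the domain costs a constant factor in slope.
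- Inputs of norm at most $1/2$ with error $\eta/2$ suffice, because we can double $f$.
- The ready set need not be closed, because (3) passes to its closure by compactness.

### C.1 Basic Steps

**Lemma C.1 (Several Steps).** Let $x$ be a ready point of an integrator with memory $s$ and error $\eta$. Let $1\le t\le s$ be an integer and let $\|z\|\le t/6$. There is a ready point $x'$ with $\|x'-x\|_2\le t$ and $\|f(x')-e^{-t/s}f(x)-z\|\le\eta$.

**Proof.** Put $v=z/\sum_{j=0}^{t-1}e^{-j/s}$, so that $\|v\|\le e/6<1/2$. Let $x_0=x$, $q_0=f(x)$ and $q_{j+1}=e^{-1/s}q_j+v$. If $\|f(x_j)-q_j\|\le\eta$, then the input $q_{j+1}-e^{-1/s}f(x_j)$ has norm at most $1$. So (3) gives $x_{j+1}$ with $\|f(x_{j+1})-q_{j+1}\|\le\eta$. Take $x'=x_t$. ∎

**Lemma C.2 (Ring Buffer).** For every $s\ge1$ there is an integrator with memory $s$, error $1/2$, slope $O(\sqrt s)$ and gap $O(1)$.

**Proof.** Let $U$ be a $1/4$-net of $B_Y$. Apply Lemma B.1 in $\ell_2^d$, with $d=O(\dim Y)$. Define $\psi(y)=(1-10\|y-c\|_2)\,u$ when $y$ is within $1/10$ of a center $c$ with label $u$, and $\psi(y)=0$ otherwise. This map is $10$-Lipschitz and takes values in $B_Y$.

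Let $\omega$ be the $2s$-periodic piecewise linear function with $\omega(a)=e^{-a/s}$ at $a=0,\dots,2s-1$. Set
$$
f(\theta,y_1,\dots,y_{2s})=\sum_{\tau=1}^{2s}\omega(\theta-\tau)\,\psi(y_\tau).
$$
The variation of $\omega$ over a period is at most $2$, so $f$ is $2$-Lipschitz in $\theta$. It is $10\sqrt{2s}$-Lipschitz in the other variables, and $\|f\|\le2s$.

Call a point ready if $\theta\in\mathbb Z$. Given $v$, increase $\theta$ by $1$. Move the block $y_\tau$ with $\tau\equiv\theta+1\pmod{2s}$ to a center whose label is within $1/4$ of $v$. Every other term is multiplied by $e^{-1/s}$. The error is at most $1/4+e^{-2}<1/2$. ∎

### C.2 Refining a Coarse Integrator

**Lemma C.3 (Refinement).** Suppose $g$ is an integrator with memory $K$, error $1/2$, slope $F=O(K)$ and gap $O(1)$. For every integer $r\ge1$ and every $\eta$, there is an integrator with memory $s=Kr$, error $\eta$, slope $O(F+\sqrt{\log 2r})$ and gap $O(r)$.

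**Proof.** *The map.* Put $G(x)=r\,g(x/r)$. It is $F$-Lipschitz, and $\|G\|\le\beta s$ for a constant $\beta\ge1$. Set
$$
b=\beta+1,\qquad \zeta=\eta/4,\qquad R=(F+b+2)r.
$$
Apply Lemma B.2 with depth $5r$ to a $\zeta$-net $\Gamma$ of $3bB_Y$, obtaining $E$ and $\phi$. Take a $\zeta$-net of $\beta sB_Y$ as the set of labels in Lemma B.1, and dilate the centers by $100r$. Distinct centers are now at least $20r$ apart, and the centers of each label are $100r$-dense. Both constructions fit in one space $\ell_2^d$ with $d=O(s\dim Y)$.

Let $\operatorname{clip}$ be the radial retraction of $Y$ onto $RB_Y$, which is $2$-Lipschitz. If $y$ is within $10r$ of a center $c$ with label $u$, define
$$
P(y,z)=\min\Bigl\{1,\,2-\frac{\|y-c\|_2}{5r}\Bigr\}\cdot\operatorname{clip}\bigl(u+\phi(y-c)-z\bigr).
$$
Otherwise put $P(y,z)=0$. Then $\|P\|\le R$. The map $P$ is $2$-Lipschitz in $z$ and $O(F+\sqrt{\log2r})$-Lipschitz in $y$.

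With $\mu(\theta)=\operatorname{dist}(\theta,2r\mathbb Z)/r\in[0,1]$, define
$$
f(x,y_0,y_1,\theta)=G(x)+(1-\mu(\theta))\,P(y_0,G(x))+\mu(\theta)\,P(y_1,G(x)).
$$
This map has the required slope, size and dimension.

We call $y_0,y_1$ *pens*, with weights $1-\mu$ and $\mu$. A pen at $c+E(\text{word})$ *displays* the label of $c$ plus the sum of the word. Such a pen is within $5r$ of $c$, so the first factor in $P$ equals $1$. Appending a letter moves it by at most $1$.

*Starting points.* A starting point has $x/r$ ready for $g$, has $\theta\in2r\mathbb Z$, and has $y_0$ at a center whose label is within $\zeta$ of $G(x)$. The other pen is arbitrary. Starting points are $O(r)$-dense.

Fix a starting point, and let inputs $v_0,v_1,\dots$ of norm at most $1/2$ arrive one at a time. Put $q_0=G(x)$ and $q_{t+1}=e^{-1/s}q_t+v_t$. Since $1/(2s)\le1-e^{-1/s}\le1/s$, we have $\|q_t\|\le\beta s$ and $\|q_{t+1}-q_t\|\le b$. We give a strategy, with steps of length $O(1)$, that keeps $f$ within $\zeta$ of $q_t$ at every time $t$.

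*Moving $x$.* At times $t\in r\mathbb Z$ we maintain that $x_t/r$ is ready for $g$ and that $\|G(x_t)-q_t\|\le r$. Apply (3) for $g$ with input $e^{-1/K}(q_t-G(x_t))/r$. This gives $x_{t+r}$ with
$$
\|x_{t+r}-x_t\|_2\le r,\qquad \|G(x_{t+r})-e^{-1/K}q_t\|\le r/2.
$$
Also $\|q_{t+r}-e^{-1/K}q_t\|\le r/2$, so the invariant persists. Traverse the segment from $x_t$ to $x_{t+r}$ in $r$ equal steps. At all times,
$$
\|G(x_t)-q_t\|\le(F+b+1)r. \tag{5}
$$

*Moving the pens.* Divide time into epochs of $3r$ steps. At the start $t_0$ of an epoch, one pen has weight $1$, holds a word of length at most $2r$, and displays a value within $\zeta$ of $q_{t_0}$. Throughout the epoch it appends one letter per step, staying within $\zeta$ of $q_t$. The other pen acts in three phases.

1. During the first $r$ steps, it travels to a center whose label is within $\zeta$ of $q_{t_0}$.
2. At step $r+j$, for $1\le j\le r$, it appends a letter so as to display a value within $\zeta$ of $q_{t_0+2j}$. This value is already known, since $2j\le r+j$.
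3. During the last $r$ steps, it follows $q_t$ as the first pen does. Meanwhile $\theta$ increases by $1$ per step, transferring all the weight to it.

Every required increment has norm at most $2b+\zeta\le3b$, so a suitable letter exists. No word exceeds length $5r$. At the end of the epoch the second pen holds a word of length $2r$, and the pens exchange roles.

At every time, each pen of positive weight displays a value within $\zeta$ of $q_t$. By (5), its clipping is inactive. So $f$ is a convex combination of these displayed values, and $\|f-q_t\|\le\zeta$.

*The ready set.* Call a point ready if the strategy visits it for some starting point and some input sequence. Continuing that sequence with any $v$ of norm at most $1/2$ verifies (3) with error $2\zeta=\eta/2$. The ready set contains the starting points, so the gap is $O(r)$. ∎

### C.3 Closing the Gap

**Lemma C.4 (Ladder).** Suppose $g$ is an integrator with memory $K$, error $1/2$, slope $F=O(\sqrt K)$ and gap $O(1)$, where $K$ exceeds a sufficiently large constant. Let $S\ge K^2$ satisfy $\log S\le K$. Then there is an integrator with memory in $[S,2S]$, error $\eta$, gap $O(1)$ and slope
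$$
O\Bigl(\bigl(F+\sqrt{\log S}\bigr)\sqrt{\log S/\log K}\Bigr).
$$

**Proof.** *The levels.* Let $Q=K^{1/4}$, and let $m$ be the least integer with $Q^{m-1}\ge S/K$. Then $m=O(\log S/\log K)$. For $1\le i\le m$, put
$$
r_i=\lceil Q^{i-m}S/K\rceil,\qquad s_i=Kr_i,\qquad s=s_m\in[S,2S].
$$
We have $r_1=1$, $r_{i+1}\le2Qr_i$ and $\sum_{i<m}s_i\le mK+S/(Q-1)$.

Lemma C.3 gives integrators $(f_i,\Omega_i)$ with memory $s_i$ and error $\eta/2$. They have a common slope bound $\Lambda=C(F+\sqrt{\log S})$, where $C\ge1$ is a constant, so $\Lambda=O(\sqrt K)$. For a common constant $\beta\ge1$,
$$
\|f_i\|\le\beta s_i,\qquad \delta_i:=\operatorname{dist}(x_i,\Omega_i)\le\beta r_i.
$$
Set $A=40\Lambda$ and $t=\lceil40(\beta+1)\rceil$. For large $K$,
$$
t\le K,\qquad A\beta r_{i+1}\le s_i,\qquad \beta\sum_{i<m}s_i\le s/2. \tag{6}
$$
For the middle inequality, the ratio of the two sides is $O(K^{-1/4})$. For the last, use $mK=O(\sqrt S\log S)$.

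*The map.* On the Euclidean sum of the $m$ domains, define
$$
f(x)=\sum_{i=1}^m\kappa_if_i(x_i),\qquad \kappa_m=1,\qquad \kappa_i=\exp(-A\delta_{i+1}/s_i)\quad(i<m).
$$
By (6), $\kappa_i\in[1/e,1]$ and $\|f\|\le(\beta+1/2)s$. The dimension is $O(s\dim Y)$. Each $\delta_i$ is $1$-Lipschitz, so
$$
\|f(x)-f(x')\|\le(\Lambda+A\beta)\sum_i\|x_i-x_i'\|_2=O(\Lambda\sqrt m)\,\|x-x'\|_2.
$$

*The ready set.* Call $x$ ready if $\delta_1=0$ and every $\delta_i$ is an integer multiple of $t/A$. Moving $x_i$ toward a nearest point of $\Omega_i$ reduces $\delta_i$ by exactly the distance moved. The gap is therefore at most $\beta+t\sqrt m/A$. This is $O(1)$, because $A\ge\sqrt{\log S}$.

*One step.* Let $x$ be ready and let $\|v\|\le1/2$. Let $i$ be the largest index with $\delta_i=0$.

If $i=m$, apply (3) to $f_m$ with input
$$
v-(1-e^{-1/s})\sum_{j<m}\kappa_jf_j(x_j).
$$
Its norm is at most $1$ by (6). No $\delta_j$ changes, so (3) holds for $f$ with error $\eta/2$.

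If $i<m$, then $\delta_{i+1}\ge t/A$. Move $x_{i+1}$ a distance $t/A$ toward a nearest point of $\Omega_{i+1}$. This has two effects. The term of index $i+1$ changes by a vector $\Delta$ with $\|\Delta\|\le\Lambda t/A=t/40$. The weight $\kappa_i$ becomes $\kappa_i'=e^{t/s_i}\kappa_i\in[1/e,1]$. Put
$$
z=\frac{v-(1-e^{-1/s})f(x)-\Delta}{\kappa_i'}.
$$
Then $\|z\|\le e(\beta+1+t/40)\le et/20<t/6$. Lemma C.1 gives $x_i'\in\Omega_i$, within distance $t$ of $x_i$, such that
$$
\|\kappa_i'f_i(x_i')-\kappa_if_i(x_i)-\kappa_i'z\|\le\eta/2.
$$
Since $\delta_i$ remains $0$, no other term changes. The new value of $f$ is thus within $\eta/2$ of
$$
f(x)+\Delta+\kappa_i'z=e^{-1/s}f(x)+v.
$$
In both cases the new point is ready and the step has length $O(1)$. ∎

**Proof of Theorem 4.5.** Fix an integer $\ell\ge1/(2\varepsilon)$. We may assume that $S$ exceeds a constant depending on $\ell$ and $\eta$, by increasing $S$ if necessary. Put $\nu=(\log S)^{1/\ell}$ and $S_j=\exp(\nu^j)$ for $1\le j\le\ell$.

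Lemma C.2 gives an integrator with memory $K_0=\lceil\nu\rceil$, slope $O(\sqrt\nu)$ and gap $O(1)$. Apply Lemma C.4 successively with $S_1,\dots,S_\ell$. We claim that stage $j$ has memory $K_j\in[S_j,2S_j]$, gap $O(1)$ and slope $F_j=O(\nu^{(j+1)/2})$.

For large $\nu$, the hypotheses $F_j=O(\sqrt{K_j})$, $S_{j+1}\ge K_j^2$ and $\log S_{j+1}\le K_j$ hold for all $0\le j<\ell$. Also $\log S_{j+1}/\log K_j\le\nu$. Hence
$$
F_{j+1}=O\bigl((F_j+\nu^{(j+1)/2})\sqrt\nu\bigr)=O(\nu^{(j+2)/2}),
$$
which proves the claim. There are only $\ell$ stages, so all constants depend only on $\ell$ and $\eta$. Finally, $F_\ell=O((\log S)^{1/2+1/(2\ell)})$. ∎

## D From Integrators to Decoders

Write $\odot$ for the coordinatewise product and $\mathbf 1$ for the all-ones vertex.

### D.1 Reading a List of Instructions

Let $\mathcal T$ be the metric tree, with unit edges, of words of length at most $3T$ over the alphabet $\Sigma=\mathcal B_{2k}(\mathbf 1)$. For $z\in\mathcal T$, let $\lfloor z\rfloor$ be the last vertex on the path from the root to $z$. Let $\operatorname{val}(z)\in\{-1,+1\}^n$ be the product of the letters of $\lfloor z\rfloor$. Then
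$$
d_H(\operatorname{val}(z),\operatorname{val}(z'))\le2k\,(d_{\mathcal T}(z,z')+2). \tag{7}
$$

For a vertex $u$ and $c\ge0$, let $M_{u,c}$ move a point a distance $c$ toward $u$, stopping if it arrives. This map is $1$-Lipschitz. Indeed, if the tree is rooted at $u$, the distance between two points climbing at unit speed never increases.

Since $\log|\Sigma|=O(k\log T)$, Lemma B.1 applies in $\ell_1^d$, with $d=O(n\log T)$, using the vertices of $\mathcal T$ as labels. For $y\in\ell_1^d$, let $\delta(y)$ be the distance to a nearest center and let $u(y)$ be that center's label. Put
$$
\lambda(y)=\min\{1,(2-20\delta(y))_+\}.
$$
This function is $20$-Lipschitz and equals $1$ when $\delta(y)\le1/20$. If $\lambda(y),\lambda(y')>0$ and $u(y)\ne u(y')$, the separation of the centers gives
$$
\lambda(y)+\lambda(y')\le4-20\delta(y)-20\delta(y')\le20\|y-y'\|_1. \tag{8}
$$

Let $Y=\ell_1^{dT}$, and write its elements as $y=(y_1,\dots,y_T)$. For a clock value $a\in[0,T]$, start at the root and apply, for $\tau=1,\dots,T$ in order, the moves
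$$
M_{u(y_\tau),\,c_\tau},\qquad c_\tau=3\lambda(y_\tau)\min\{1,(a-\tau+1)_+\}.
$$
Call the endpoint $Z(y,a)$.

Replacing $y_\tau$ by $y_\tau'$ changes the outcome of move $\tau$ by at most $60\|y_\tau-y_\tau'\|_1$. This follows from the Lipschitz bound on $\lambda$ if the labels agree or one value of $\lambda$ is zero, and from (8) otherwise. Changing $a$ to $a'$ changes the lengths $c_\tau$ by at most $3|a-a'|$ in total. Later moves do not amplify either change, so
$$
d_{\mathcal T}(Z(y,a),Z(y',a'))\le60\|y-y'\|_1+3|a-a'|. \tag{9}
$$

**Lemma D.1 (Appending a Letter).** For every $y\in Y$, $a\in\{0,\dots,T-1\}$ and $\sigma\in\Sigma$, there is $v\in B_Y$ such that
$$
\operatorname{val}(Z(y',a+1))=\operatorname{val}(Z(y,a))\odot\sigma\qquad\text{whenever }\|y'-y-v\|_1\le1/60.
$$

**Proof.** The point $z=Z(y,a)$ depends only on the first $a$ blocks and has depth at most $3a$. Let $u$ be the word $\lfloor z\rfloor$ followed by $\sigma$. It is a vertex of $\mathcal T$ within distance $2$ of $z$. Choose $v\in B_Y$ supported on block $a+1$, so that it moves this block to a center with label $u$.

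For $y'$ as stated, (9) shows that the first $a$ moves end within distance $1$ of $z$. The next move has target $u$ and length $3$, so it reaches $u$. All remaining moves have length $0$. ∎

### D.2 Running the Clock Forever

A *writer* of slope $L\ge1$ consists of a nonempty set $\Omega\subseteq\ell_p^M$ and a map $y:\ell_p^M\times[0,T]\to Y$ with two properties.

- The map is $L$-Lipschitz in each of its two arguments.
- For all $x\in\Omega$, $a\in\{0,\dots,T-1\}$ and $v\in B_Y$, there is $x'\in\Omega$ with $\|x'-x\|_p\le1$ and $\|y(x',a+1)-y(x,a)-v\|_1\le1/60$.

**Lemma D.2 (Writers Give Decoders).** A writer of slope $L$ gives a decoder on $\mathbb R^{2M+1}$ with $\ell_p$-distortion $O(L)$ along a set. If $\Omega$ is $O(1)$-dense, it gives a decoder with $\ell_p$-distortion $O(L)$ on the whole space.

**Proof.** For $0\le a\le T$, put $W(x,a)=\operatorname{val}(Z(y(x,a),a))$. For $T\le a\le2T$, let $W(x,a)$ be $W(x,T)$ with its first $\min\{n,\lfloor k(a-T)\rfloor\}$ coordinates reset to $+1$. Since $W(x,0)=W(x,2T)=\mathbf 1$, we may extend $W$ to be $2T$-periodic in $a$. We claim that
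$$
d_H(W(x,a),W(x',a'))=O(kL)\,(\|x-x'\|_p+|a-a'|+1). \tag{10}
$$
Within one period, this follows from (7) and (9), because resetting a common set of coordinates cannot increase Hamming distance. For different periods, pass through the first and last multiples of $2T$ between $a$ and $a'$, where $W=\mathbf 1$.

Define
$$
\pi_0(x_1,x_2,\theta)=W(x_1,\theta)\odot W(x_2,\theta+T),\qquad \Omega^*=\Omega\times\Omega\times\mathbb Z.
$$
By (10), the right inclusion of (1) holds everywhere with $\rho=2$ and $D=O(L)$.

Fix a point of $\Omega^*$ and a target within Hamming distance $k$ of its image. Modulo $2T$, one factor has its clock in $\{0,\dots,T-1\}$, and the other has its clock in $\{T,\dots,2T-1\}$. Increase $\theta$ by $1$ and hold the latent block of the latter factor fixed. That factor changes in at most $k$ coordinates.

To hit the target, the former factor must therefore be multiplied by some $\sigma\in\Sigma$. Lemma D.1 and the writer property achieve this by a move of length at most $1$ within $\Omega$. The whole step has length at most $2$ and ends in $\Omega^*$. This proves the first assertion.

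If $\Omega$ is $O(1)$-dense, then $\Omega^*$ is $R_0$-dense for a constant $R_0$. Choose a map $J$ onto $\Omega^*$ that fixes $\Omega^*$ and moves every point by at most $R_0$. Put $\pi=\pi_0\circ J$ and $\rho=R_0+2$. The left inclusion holds at $x$ by moving to $J(x)$ and then taking the step above. The right inclusion follows from (10), since $\|J(x)-J(x')\|_p\le\rho+2R_0$ whenever $\|x-x'\|_p\le\rho$. ∎

### D.3 Proofs of the Main Results

**Proof of Theorem 4.2.** Recall that $\dim Y=O(nT\log T)$.

For (iii), the map $y(x,a)=x$ with $\Omega=Y$ is a writer of slope $1$ on $\ell_1^{dT}$. Apply Lemma D.2.

For (i) and (ii), let $f$ be a small integrator into $Y$ with memory $s\ge T$, error $1/200$ and slope $L\ge1$. Put $y(x,a)=e^{a/s}f(x)$. Since $\|f\|=O(s)$, this map is $O(L)$-Lipschitz in each argument. Applying (3) with input $e^{-(a+1)/s}v$ gives
$$
\|y(x',a+1)-y(x,a)-v\|_1\le e/200<1/60.
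$$
So $y$ is a writer of slope $O(L)$ on a Euclidean space of dimension $O(s\dim Y)$.

For (i), take $f$ from Theorem 4.5 with $S=T$. Its gap is bounded, so the second assertion of Lemma D.2 applies.

For (ii), apply Lemma C.3 with $r=T$ to the memory-$1$ integrator of Lemma C.2. This gives memory $T$ and slope $O(\sqrt{\log T})$, and the first assertion of Lemma D.2 applies. ∎

**Proof of Corollary 4.3.** The lower bounds are Theorem 4.1. For the upper bounds, Dvoretzky's theorem [15] embeds $\ell_2^N$ with distortion at most $2$ in $\ell_{p/(p-1)}^M$ for sufficiently large $M$. By duality there is a linear map $V:\mathbb R^M\to\mathbb R^N$ with
$$
B_2(0,1)\subseteq V(B_p(0,1))\subseteq B_2(0,2).
$$
If $\pi$ has $\ell_2$-distortion $D$ along $\Omega$, then $\pi\circ V$ has $\ell_p$-distortion $2D$ along $V^{-1}(\Omega)$. This includes the case $\Omega=\mathbb R^N$. Apply Theorem 4.2(i) and (ii). ∎

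## E Limitations and Future Work

**Remaining gaps.** We do not know whether the $o(1)$ can be removed for Euclidean decoders that work at every point. We also do not determine the exponent for $p>2$, or the distortion attainable with $N=n$.

**Scope.** The results are asymptotic, and the constants have not been optimized. They concern fixed norm balls, so they do not cover variants of SAM whose perturbation set depends on the current point. The decoders show what the latent objective can express. They do not show that a gradient step can find its maximizer.
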